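# Nearly optimal model selection for every fixed design in Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Summary

How large must the nonzero coefficients be before the smallest true model can be identified from a given design matrix? We study this question for Gaussian errors of known variance and a given space of full-rank candidate models, each with at most $s$ predictors. We introduce a geometric index of how crowded the model space is, and show that no selection rule succeeds uniformly unless the index is small.

If the model space is closed under taking subsets, the index determines the required signal for every design, up to a factor of order $\log\log s$. This factor does not involve $n$ or $p$, and it is a constant when partial correlations are bounded away from $\pm1$. If the coefficients must also be estimated to within half the signal level, we determine the signal needed for uniform consistency within a factor of 6, for every design and model space.

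These bounds are attained by an information criterion whose penalty depends on the fitted mean. The criterion is explicit, but we do not claim that it is computationally feasible. On some designs, any penalty that depends on the model but not on the response needs a signal larger by a factor of order $s^{1/4}$.

**Keywords:** Model selection; information criterion; fixed design; selection consistency; minimal signal strength

## 1 Introduction

Predictors in high-dimensional regression are seldom close to orthogonal. Some are near copies of each other, some nearly satisfy a linear identity, and others are unrelated. The analyst has one particular design matrix and needs to know what can be learned from it. This article determines, up to a very small factor, the signal strength that model selection requires on a given design, and constructs a criterion that succeeds at that strength.

Most criteria in use minimize

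$$\|Y-\hat\mu(M)\|^2+\mathrm{pen}(M) \tag{1}$$

over models $M$, where $\hat\mu(M)$ is the least squares fit. The choice $\mathrm{pen}(M)=\lambda|M|\sigma^2$ covers AIC, BIC and the risk inflation criterion (Foster and George, 1994). Chen and Chen (2008) and Zhang and Shen (2010) argued that the penalty should adapt to the model space. Zhang and Shen bounded the overfitting probability for an arbitrary design with $p$ columns and derived RIC$_c$, which has $\lambda=2\log p+2\log\log p$. This penalty reflects the number of competing models but not their positions. Two questions remain.

1. *For a given design, when does any consistent selection rule exist?*
2. *Can one construction give a nearly optimal criterion on every design?*

Earlier answers are of two kinds. The first kind concerns all rules, but its necessary and sufficient conditions match only on restricted designs, or in the worst case over a class of designs. See Wainwright (2009) for Gaussian random designs, Butucea et al. (2018) for the orthogonal case, and Shen, Pan and Zhu (2012) for conditions based on a minimal degree of separation.

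The second kind allows general designs but concerns a particular method. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) give sufficient conditions, with partial converses, for best subset selection. Zhang, Liu and Yang (2026) give sufficient conditions for descriptive-complexity penalties under correlated designs.

We know of no earlier result that characterizes the best possible rule on every design to the accuracy obtained here. Our characterization uses one quantity: the largest sum of Gaussian weights of the distances from an admissible mean to the competing models. Its necessity is elementary. The difficulty is sufficiency, because each model is an unbounded set of possibly large dimension, and the usual error bounds pay for that dimension. Our main probability bound, Theorem 2, has no dimension term.

The closest method is that of Goldenshluger, Juditsky and Nemirovski (2015). They combine pairwise tests between convex hypotheses, using weights from a Perron–Frobenius eigenvector. We also use weights of this type, together with the classical square-root likelihood behind the Bhattacharyya bound. Our weights are placed on points of the mean space rather than on hypotheses. This replaces distances between sets by distances from a point to a set, which is what the lower bound requires. Section 3.2 shows that the two can give very different answers.

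Section 2 states the lower bound, defines the criterion and establishes its near optimality. Section 3 gives examples, Section 4 concludes, and Section 5 contains the proofs.

## 2 Consistent model selection by CrIC

Let $Y=\mu+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and $\sigma$ is known. Let $X$ be a fixed $n\times p$ matrix. The model space $\mathcal M$ is a given collection of subsets of $\{1,\dots,p\}$ such that $X_M$ has full column rank for each $M\in\mathcal M$. Put $s=\max_{M\in\mathcal M}|M|\ge1$. Nothing else is assumed about $X$, and $p$ may exceed $n$.

Let $V_M$ be the column space of $X_M$, let $P(M)$ be the projection onto it, and let $Q(M)=I_n-P(M)$. Write $\hat\mu(M)=P(M)Y$, and let $\hat\beta(M)$ be the least squares coefficients. The distance from a point $x$ to a set $A$ is $d(x,A)$. The means with true model $M$ and signal level $a>0$ form the closed set

$$\Theta_M(a)=\{X_M\beta:\ |\beta_j|\ge a\text{ for all }j\in M\},\qquad \Theta_\emptyset(a)=\{0\}.$$

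**DEFINITION 1** *The error of a selection rule $\hat M$ at level $a$ is*

$$\max_{M\in\mathcal M}\ \sup_{\mu\in\Theta_M(a)}P_\mu(\hat M\ne M).$$

*Its infimum over all rules, including randomized ones, is $R(a)$. Along a sequence of problems, a rule is uniformly consistent at level $a_n$ if its error tends to zero.*

**DEFINITION 2** *The crowding index and the oracle error are*

$$\Psi(a)=\max_{M\in\mathcal M}\ \sup_{\mu\in\Theta_M(a)}\ \sum_{M'\in\mathcal M,\ M'\ne M}\exp\Big\{-\frac{d^2(\mu,\Theta_{M'}(a))}{2\sigma^2}\Big\}, \tag{2}$$

$$\Omega(a)=\max_{M\in\mathcal M,\ M\neq\emptyset}P\big(\|(X_M'X_M)^{-1}X_M'\epsilon\|_\infty\ge a\big). \tag{3}$$

Thus $\Omega$ measures the accuracy of least squares when the true model is known. Since $\Theta_M(ta)=t\,\Theta_M(a)$, multiplying $a$ by $t$ raises each term in (2) to the power $t^2$. Hence $\Psi$ is nonincreasing, as is $\Omega$, and

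$$\Psi(2a)\le\Psi(a)^4. \tag{4}$$

### 2.1 Motivation

**THEOREM 1** *For every $X$, $\mathcal M$ and $a>0$,*

$$R(a)\ge\min\{\Psi(a),\,0.1\}.$$

The sum in (2) resembles a union bound, but the two natural union bounds do not produce it. A difference of residual sums of squares has a noise term whose standard deviation can be of order $\sigma^2\sqrt s$, even when the two means are close. A linear test between two convex sets avoids this term. Its guarantee, however, uses the closest pair of points in the two sets, and different competitors may approach the true model at very different places.

This suggests letting the penalty vary within a model, according to where the competitors are.

### 2.2 CrIC

Fix $b>0$. For $M\in\mathcal M$ and $\tau\in\{-1,1\}^M$, call

$$\{X_M\beta:\ \tau_j\beta_j\ge b\text{ for all }j\in M\}$$

a *cell* of $M$ at level $b$. The empty model has the single cell $\{0\}$. Cells are closed and convex, and the cells of $M$ partition $\Theta_M(b)$. Let $\pi_C(x)$ be the point of the cell $C$ nearest to $x$. Put $\Theta(b)=\bigcup_M\Theta_M(b)$ and

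$$G(b)=\sup_{x\in\Theta(b)}\sum_C\exp\Big\{-\frac{d^2(x,C)}{8\sigma^2}\Big\},$$

where the sum runs over all pairs $(M,\tau)$.

Write $[x]$ for the unit mass at $x$. Define a linear operator $T$ on discrete measures on $\Theta(b)$ by

$$T[x]=\sum_C\exp\Big\{-\frac{d^2(x,C)}{8\sigma^2}\Big\}\,[\pi_C(x)].$$

It sends a discounted copy of each point to the nearest point of every cell. Choose $\Lambda>G(b)$ and any $x_0\in\Theta(b)$, and set

$$\rho=\sum_{k=0}^\infty\Lambda^{-k}T^k[x_0]. \tag{5}$$

The measure $T^k[x_0]$ has mass at most $G(b)^k$, so $\rho$ is finite. It does not depend on $Y$. For $z\in\Theta_M(b)$ let

$$w_M(z)=\int\exp\Big\{-\frac{\|z-P(M)x\|^2}{4\sigma^2}-\frac{\|Q(M)x\|^2}{8\sigma^2}\Big\}\rho(dx),$$

and let $w_M(z)=0$ for all other $z\in V_M$. The *crowding information criterion* is

$$\mathrm{CrIC}(M)=\|Y-\hat\mu(M)\|^2-4\sigma^2\log w_M(\hat\mu(M)). \tag{6}$$

Let $\hat M$ minimize (6) over $\mathcal M$, with ties broken in a fixed order. A model with a fitted coefficient smaller than $b$ in absolute value receives an infinite penalty.

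**THEOREM 2** *Let $b>0$ and $\Lambda>G(b)$. Suppose that $M_0\in\mathcal M$ and $\mu\in V_{M_0}$. On the event that $|\hat\beta_j(M_0)|\ge b$ for all $j\in M_0$,*

$$P\big(\hat M=M_0\mid\hat\mu(M_0)\big)\ge2-\Lambda. \tag{7}$$

The next corollary expresses this bound through $\Psi$ and $\Omega$.

**COROLLARY 2.1** *Let $0<\delta\le0.1$, and suppose that $\Psi(a)\le\delta$ and $\Omega(a)\le\delta$. Then $b=5a$ and $\Lambda=1+3\delta$ satisfy $\Lambda>G(b)$. With this choice, for every $M_0\in\mathcal M$ and $\mu=X_{M_0}\beta\in\Theta_{M_0}(6a)$,*

$$P\big(\hat M=M_0\ \text{ and }\ \|\hat\beta(M_0)-\beta\|_\infty<a\big)\ge1-4\delta.$$

Together with Theorem 1, this has the following meaning. Suppose that some rule is uniformly consistent at level $a_n$, and that $\Omega_n(a_n)\to0$. Then CrIC is uniformly consistent at level $6a_n$, whatever the designs are.

### 2.3 Near optimality for every design

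The condition on $\Omega$ turns out to be almost implied by the condition on $\Psi$. Let $1-c$ be the largest absolute correlation between two distinct coordinates of $\hat\beta(M)$, over all $M\in\mathcal M$. Equivalently, $1-c$ is the largest absolute partial correlation between two columns within a model. If $s=1$, put $c=1$. Define

$$L=1+\log\min\{1/c,\ \log(es)\}. \tag{8}$$

For every design, $1\le L\le1+\log\log(es)$. Define also the thresholds

$$a_R(\delta)=\inf\{a:R(a)\le\delta\},\qquad a_\Psi(\delta)=\inf\{a:\Psi(a)\le\delta\}.$$

**THEOREM 3** *There is a universal constant $K$ with the following property. For every $X$, every $\mathcal M$ closed under taking subsets, and every $0<\delta<0.1$,*

$$a_\Psi(\delta)\ \le\ a_R(\delta)\ \le\ KL\,a_\Psi(\delta). \tag{9}$$

*If $a_\Psi(\delta)<\infty$, then CrIC, with $b$ and $\Lambda$ determined by $(X,\mathcal M,\sigma,\delta)$, has error at most $\delta$ at level $KL\,a_\Psi(\delta)$.*

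**COROLLARY 2.2** *Consider any sequence of designs, with model spaces closed under taking subsets. If some rule is uniformly consistent at level $a_n$, then $\Psi_n(a_n)\to0$. Conversely, if $\Psi_n(a_n)\to0$, then CrIC, suitably tuned, is uniformly consistent at level $KL_na_n$.*

The factor $L_n$ is bounded if the model sizes are bounded, or if the partial correlations are bounded away from $\pm1$. In either case, $\Psi_n\to0$ is necessary and sufficient up to a constant factor in the signal.

No such restriction is needed when the coefficients are also to be estimated. Let

$$R_\infty(a)=\inf_{\tilde\beta}\ \sup_\beta\ P_{X\beta}\big(\|\tilde\beta-\beta\|_\infty\ge a/2\big).$$

The infimum is over all estimators. The supremum is over $\beta\in\mathbb R^p$ whose support is in $\mathcal M$ and whose nonzero entries are at least $a$ in absolute value.

**THEOREM 4** *For every $X$, $\mathcal M$ and $a>0$, and every $0<\delta<0.1$:*

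1. *if $R_\infty(a)\le\delta$, then $\max\{\Psi(a),\Omega(a)\}\le\delta$;*
2. *if $\max\{\Psi(a),\Omega(a)\}\le\delta$, then $R_\infty(6a)\le4\delta$, and least squares on the model selected by CrIC achieves this bound.*

## 3 Examples

In this section $\sigma=1$.

### 3.1 Eigenvalue conditions

Suppose that $\|Xh\|^2\ge\phi\|h\|^2$ whenever $h$ has at most $2s$ nonzero entries. If $M$ and $M'$ differ in $k$ predictors, the squared distance in (2) is at least $k\phi a^2$. There are at most $\binom pk$ such $M'$. Hence

$$\Psi(a)\le\big(1+e^{-\phi a^2/2}\big)^p-1,\qquad \Omega(a)\le2s\,e^{-\phi a^2/2}.$$

Corollary 2.1 recovers the familiar sufficient condition that $a^2$ exceed a multiple of $\phi^{-1}\log(p/\delta)$.

This condition need not be necessary. Let $\mathcal M$ contain all subsets of $p\ge3$ unit columns. Let one pair of columns have inner product $1-\phi$, with $0<\phi<1$, and let all other pairs be orthogonal.

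Squared distances add over orthogonal blocks, so $1+\Psi$ is the product of the corresponding quantities for the blocks. A single column has index $e^{-a^2/2}$. The correlated pair has index between $e^{-\phi a^2}$ and $3e^{-\phi a^2/2}$. Also $\Omega(a)\le2pe^{-a^2/2}+4e^{-\phi a^2/2}$. For $\delta<0.1$, Theorem 1 and Corollary 2.1 give, up to universal constants,

$$a_R(\delta)^2\asymp\log(p/\delta)+\phi^{-1}\log(1/\delta).$$

The costs of dimension and collinearity are added here, whereas the eigenvalue bound multiplies them.

### 3.2 Predictors that nearly sum to zero

Let $3\le p\le n$, and let $\mathcal M$ contain all subsets, so that $s=p$. Suppose that

$$X'X=\big(I_p+(\log p)\,\mathbf 1\mathbf 1'\big)^{-1}. \tag{10}$$

The columns have equal lengths and small pairwise correlations, but their sum is short: $\|X\mathbf 1\|^2\le1/\log p$.

**THEOREM 5** *For the design (10), the following hold as $p\to\infty$.*

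1. *If $a_p/\sqrt{\log p}\to\infty$, then CrIC, suitably tuned, is uniformly consistent at level $a_p$.*
2. *If $a_p=o(p^{1/4}\sqrt{\log p})$, then every criterion (1) with a nonrandom penalty has error at least $1/2-o(1)$ at level $a_p$. The penalty may depend arbitrarily on $M$, $X$ and $a_p$.*

So Theorem 3 cannot hold for RIC$_c$, for the known-variance extended BIC, or for any other criterion of the form (1) with a nonrandom penalty.

The same design shows why (2) uses distances from a point. Given $M$, take $\beta_j=2a$ on $M$ and $\beta_j=a$ elsewhere. Then $\beta$ has full support, while $\beta-a\mathbf 1$ has support $M$. Every $\Theta_M(a)$ therefore lies within $a/\sqrt{\log p}$ of the set belonging to the full model. With distances between sets, the sum in (2) would be at least $(2^p-1)e^{-a^2/(2\log p)}$. It would be small only for $a$ at least of order $\sqrt{p\log p}$.

## 4 Summary

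For Gaussian regression with known variance and a full-rank model space closed under subsets, the crowding index determines the signal needed for model selection on every design, up to a universal constant times $L\le1+\log\log(es)$. For selection together with estimation, the crowding index and the oracle error determine it up to a universal constant. CrIC attains both bounds by letting the penalty depend on the position of the fit within its model.

We do not know whether the factor $L$ in (9) can be removed. The results are uniform over a given model space and do not assert adaptation to an unknown sparsity level. Finally, evaluating (5) and (6) involves every candidate model, so CrIC is a benchmark for feasible procedures rather than a replacement for them.

## 5 Technical proofs

Dividing $Y$ and $X$ by $\sigma$, we assume throughout that $\sigma=1$.

### 5.1 Appendix A: Proofs of Theorems 1 and 2 and Corollary 2.1

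**LEMMA 1** *Let $\mu_0,\dots,\mu_N\in\mathbb R^n$ and $0<\delta\le0.1$. Suppose that, for each $j$, a rule returns $j$ with probability at least $1-\delta$ when $Y\sim N(\mu_j,I_n)$. Then*

$$\sum_{j=1}^N e^{-\|\mu_j-\mu_0\|^2/2}\le\delta.$$

*Proof.* Let $q_j$ be the probability of returning $j$ under $\mu_0$, so that $\sum_{j\ge1}q_j\le\delta$. Let $\bar\Phi$ be the standard normal upper tail, and define $z$ by $\bar\Phi(z)=\delta$. Then $z\ge1.28$.

Fix $j\ge1$ and put $t=\|\mu_j-\mu_0\|-z$. The Neyman–Pearson lemma gives $q_j\ge\bar\Phi(t)$. Since $q_j\le\delta$, we have $t\ge z$. For $t\ge1$, the Mills ratio bound gives

$$\bar\Phi(t)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}.$$

Moreover,

$$e^{tz+z^2/2}\ge e^{t}\,e^{0.28t+z^2/2}\ge(1+t)\,e^{1.17}\ge\sqrt{2\pi}\,(1+t).$$

Thus $q_j\ge e^{-(t+z)^2/2}$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 1.** Suppose that $R(a)<0.1$, and take any $\delta\in(R(a),0.1]$. Some rule has error at most $\delta$. Given $\mu_0\in\Theta_M(a)$, apply Lemma 1 to $\mu_0$ and a nearest point of $\Theta_{M'}(a)$ for each $M'\ne M$. This gives $\Psi(a)\le\delta$. Let $\delta$ decrease to $R(a)$. ∎

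**Proof of Theorem 2.** Put

$$g(y)=\int e^{-\|y-x\|^2/4}\rho(dx),\qquad h_M(y)=e^{-\|Q(M)y\|^2/4}\,w_M(P(M)y).$$

Since $h_M(Y)=e^{-\mathrm{CrIC}(M)/4}$, the model $\hat M$ maximizes $h_M(Y)$.

*Step 1.* We show that, for every $y$,

$$\sum_{M\in\mathcal M}h_M(y)\le\Lambda\,g(y). \tag{11}$$

Fix $M$, and write $P=P(M)$, $Q=Q(M)$ and $z=Py$. If $z\notin\Theta_M(b)$, then $h_M(y)=0$. Otherwise $z$ lies in a cell $C$ of $M$.

For any $x$, put $\pi=\pi_C(x)$. Because $C\subset V_M$, the point $\pi$ is also the projection of $Px$ onto $C$, and

$$d^2(x,C)=\|Qx\|^2+\|Px-\pi\|^2,\qquad \|y-\pi\|^2=\|Qy\|^2+\|z-\pi\|^2.$$

Because $C$ is convex and contains $z$,

$$\|z-Px\|^2\ge\|z-\pi\|^2+\|Px-\pi\|^2.$$

These three relations give

$$\frac{\|Qy\|^2}4+\frac{\|z-Px\|^2}4+\frac{\|Qx\|^2}8\ \ge\ \frac{\|y-\pi\|^2}4+\frac{d^2(x,C)}8.$$

Therefore

$$h_M(y)\le\int e^{-d^2(x,C)/8}\,e^{-\|y-\pi_C(x)\|^2/4}\rho(dx).$$

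Sum over $M$, and add the nonnegative terms for the remaining cells. The result is

$$\sum_Mh_M(y)\le\int e^{-\|y-x\|^2/4}\,(T\rho)(dx).$$

By (5), $T\rho=\Lambda(\rho-[x_0])\le\Lambda\rho$. This proves (11).

*Step 2.* Now take $P=P(M_0)$ and $Q=Q(M_0)$. Since $\mu\in V_{M_0}$, we have $Y=Z+W$, where $Z=PY$ and $W=Q\epsilon$ are independent. Condition on $Z=z\in\Theta_{M_0}(b)$. Then $w_{M_0}(z)>0$, and

$$\frac{g(Y)}{h_{M_0}(Y)}=\frac1{w_{M_0}(z)}\int\exp\Big\{-\frac{\|z-Px\|^2}4+\frac{\langle W,Qx\rangle}2-\frac{\|Qx\|^2}4\Big\}\rho(dx).$$

We have $E\exp\{\langle W,Qx\rangle/2\}=\exp\{\|Qx\|^2/8\}$. Tonelli's theorem and the definition of $w_{M_0}$ yield

$$E\Big[\frac{g(Y)}{h_{M_0}(Y)}\ \Big|\ Z=z\Big]=1. \tag{12}$$

*Step 3.* If $\hat M\ne M_0$, then $\sum_{M\ne M_0}h_M(Y)/h_{M_0}(Y)\ge1$. By (11) and (12), this nonnegative sum has conditional mean at most $\Lambda-1$. Markov's inequality gives (7). ∎

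**LEMMA 2** *If $0<\delta\le0.1$, $\Psi(a)\le\delta$ and $\Omega(a)\le\delta$, then $G(5a)\le(1+\delta)^2$.*

*Proof.* In this proof, cells are at level $a$. By scaling,

$$G(5a)=\sup_{x\in\Theta(a)}\sum_Ce^{-25d^2(x,C)/8}.$$

Fix $x\in\Theta(a)$ and a model $M$. Let $\theta$ be a point of $\Theta_M(a)$ nearest to $x$, and put $d_M=\|x-\theta\|$. For each cell $C$ of $M$, we have $d_M\le d(x,C)$ and $d(\theta,C)\le2d(x,C)$. Hence $5d^2(x,C)\ge d_M^2+d^2(\theta,C)$. Since $25/8\ge5/2$,

$$e^{-25d^2(x,C)/8}\le e^{-d_M^2/2}\,e^{-d^2(\theta,C)/2}.$$

For means in $\Theta_M(a)$, the signs of $\hat\beta(M)$ identify the cell with error at most $\Omega(a)\le\delta$. Apply Lemma 1 to $\theta$ and its nearest points in the other cells of $M$. It shows that $e^{-d^2(\theta,C)/2}$ sums to at most $1+\delta$ over the cells of $M$.

Finally, $\sum_Me^{-d_M^2/2}\le1+\Psi(a)\le1+\delta$. ∎

**Proof of Corollary 2.1.** Lemma 2 gives $G(5a)\le(1+\delta)^2<1+3\delta$. The event $\|\hat\beta(M_0)-\beta\|_\infty<a$ is determined by $\hat\mu(M_0)$ and has probability at least $1-\delta$. On it, all fitted coefficients of $M_0$ exceed $5a$ in absolute value. By Theorem 2, the required probability is at least $(1-\delta)(1-3\delta)\ge1-4\delta$. ∎

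### 5.2 Appendix B: Proofs of Theorem 3 and Corollary 2.2

We use two standard facts; see Boucheron, Lugosi and Massart (2013, Chapters 5 and 13). Let $U\subset\mathbb R^n$ be finite and nonempty, with $\|u\|\le r$ for all $u\in U$. Let $N(U,\eta)$ be the least number of closed balls of radius $\eta$, centered in $U$, that cover $U$. Put $Z_U=\max_{u\in U}|\langle u,\epsilon\rangle|$. Dudley's inequality and Gaussian concentration state that, for a universal constant $K_1$ and all $t>0$,

$$EZ_U\le r+K_1\int_0^{2r}\sqrt{\log N(U,\eta)}\,d\eta,\qquad P(Z_U\ge EZ_U+t)\le e^{-t^2/(2r^2)}. \tag{13}$$

In Lemmas 3–5, $\mathcal M$ is closed under taking subsets and $\Psi(a)\le\delta$, with $0<\delta\le0.1$. Fix a nonempty $M\in\mathcal M$, and let $u_j$, $j\in M$, be the columns of $X_M(X_M'X_M)^{-1}$. Each $u_j$ lies in $V_M$. The $j$th coefficient of a point $\mu\in V_M$ is $\langle u_j,\mu\rangle$, and the $j$th least squares error is $\langle u_j,\epsilon\rangle$. Put $v=\max_j\|u_j\|$.

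**LEMMA 3** *We have $e^{-a^2/(2v^2)}\le\delta$. In particular, $v\le a/2$.*

*Proof.* Choose $j$ with $\|u_j\|=v$. Take $\mu\in V_M$ with $j$th coefficient $a$ and all other coefficients sufficiently large. Then $\mu\in\Theta_M(a)$ and $\mu-au_j/v^2\in\Theta_{M\setminus\{j\}}(a)$. These points are at distance $a/v$, so $e^{-a^2/(2v^2)}\le\Psi(a)$. The second claim follows from $2\log10>4$. ∎

**LEMMA 4** *For every nonempty $U\subset\{u_j:j\in M\}$ and every $\eta>0$,*

$$\sqrt{\log N(U,\eta)}\le14a/\eta.$$

*Proof.* Suppose that $J\subset M$ satisfies $\eta\le\|u_i-u_j\|\le4\eta$ for all distinct $i,j\in J$. We first show that

$$|J|\le e^{130a^2/\eta^2}. \tag{14}$$

We may assume that $|J|\ge2$. Then $\eta\le2v\le a$, so $x=a^2/\eta^2\ge1$.

Divide $[0,v^2]$ into at most $1+2v^2/\eta^2\le1+x/2$ intervals of length at most $\eta^2/2$. Choose the interval containing $\|u_j\|^2$ for the most indices $j\in J$, and let $J'$ be the set of those indices. For distinct $i,j\in J'$,

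$$\langle u_i,u_i-u_j\rangle=\tfrac12\big(\|u_i-u_j\|^2+\|u_i\|^2-\|u_j\|^2\big)\ge\eta^2/4.$$

Put $t=4a/\eta^2$. Choose $\bar\mu\in V_M$ with coefficient $t\|u_i\|^2$ for each $i\in J'$ and with sufficiently large coefficients elsewhere. For $j\in J'$, set $\mu_j=\bar\mu-tu_j$.

For $i\in J'$, the $i$th coefficient of $\mu_j$ is $t\langle u_i,u_i-u_j\rangle$. This is zero if $i=j$ and at least $a$ otherwise. Hence $\mu_j\in\Theta_{M\setminus\{j\}}(a)$. These models are distinct, and $\|\mu_i-\mu_j\|\le4\eta t=16a/\eta$. By (2),

$$(|J'|-1)\,e^{-128x}\le\Psi(a)\le1.$$

Thus $|J|\le(1+x/2)(1+e^{128x})\le e^{130x}$, which is (14).

Now cover $U$ by $N(U,2\eta)$ balls of radius $2\eta$. Among the points of $U$ in each ball, take a maximal subset with mutual distances at least $\eta$. The balls of radius $\eta$ about the chosen points cover $U$. By (14),

$$N(U,\eta)\le N(U,2\eta)\,e^{130a^2/\eta^2}.$$

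Iterate until the radius exceeds $2v$, where the covering number is 1. This gives $\log N(U,\eta)\le\frac43\cdot130\,a^2/\eta^2\le(14a/\eta)^2$. ∎

**LEMMA 5** *There is a universal constant $K_0\ge1$ such that $\Omega(K_0La)\le\delta$.*

*Proof.* For $l=0,1,\dots$, put $v_l=2^{-l}v$ and $U_l=\{u_j:\ v_l/2<\|u_j\|\le v_l\}$. Empty groups are omitted. By the definition of $c$, distinct members of $U_l$ satisfy

$$\|u_i-u_j\|^2\ge2c\,\|u_i\|\,\|u_j\|>cv_l^2/2.$$

Hence $|U_l|=N(U_l,v_l\sqrt c/2)$. By Lemma 4 and $|U_l|\le s$,

$$B_l:=\sqrt{\log|U_l|}\le\min\Big\{\frac{28a}{v_l\sqrt c},\ \sqrt{\log s}\Big\}.$$

Since $2v_l\le a$, it follows that

$$\frac{2v_lB_l}{14a}\le4\sqrt{\min\{1/c,\ \log(es)\}}.$$

Write $\log_+t=\log\max\{t,1\}$. Lemma 4 now gives

$$\int_0^{2v_l}\sqrt{\log N(U_l,\eta)}\,d\eta\le\int_0^{2v_l}\min\Big\{\frac{14a}\eta,B_l\Big\}d\eta\le14a\Big(1+\log_+\frac{2v_lB_l}{14a}\Big)\le42aL.$$

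By (13), $EZ_{U_l}\le(42K_1+1)La$. Set $K_0=42K_1+3$. The concentration bound in (13), with $t=2a$, and Lemma 3 give

$$P\Big(\max_{j\in M}|\langle u_j,\epsilon\rangle|\ge K_0La\Big)\le\sum_{l\ge0}e^{-2a^2/v_l^2}\le\sum_{l\ge0}\delta^{4^{l+1}}\le\delta.$$

This holds for every nonempty $M\in\mathcal M$. ∎

**Proof of Theorem 3.** The first inequality in (9) follows from Theorem 1. For the second, assume that $a_\Psi(\delta)<\infty$. There are at least two models, so scaling gives $\liminf_{a\to0}\Psi(a)\ge1$. Hence $a_\Psi(\delta)>0$.

By monotonicity, $\Psi(2a_\Psi(\delta))\le\delta$. By (4), $\Psi(4a_\Psi(\delta))\le\delta^4\le\delta/4$. Put $a'=4K_0L\,a_\Psi(\delta)$. Then $\Psi(a')\le\delta/4$ by monotonicity, and $\Omega(a')\le\delta/4$ by Lemma 5.

By Corollary 2.1, CrIC with $b=5a'$ and $\Lambda=1+3\delta/4$ has error at most $\delta$ at level $6a'$. The theorem holds with $K=24K_0$. ∎

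**Proof of Corollary 2.2.** Necessity is Theorem 1. For sufficiency, put $\delta_n=\max\{\Psi_n(a_n),1/n\}$. For large $n$, Lemma 5 and Corollary 2.1 give error at most $4\delta_n$ at level $6K_0L_na_n\le KL_na_n$. ∎

### 5.3 Appendix C: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Part 2 follows from Corollary 2.1.

For part 1, note that if $\|\tilde\beta-\beta\|_\infty<a/2$, then $\{j:|\tilde\beta_j|>a/2\}$ is the support of $\beta$. Hence $R(a)\le R_\infty(a)$, and Theorem 1 gives $\Psi(a)\le\delta$.

It remains to bound $\Omega$. Fix a nonempty $M\in\mathcal M$, put $\Sigma=(X_M'X_M)^{-1}$, and let $\xi\sim N(0,\Sigma)$. Give the coefficients on $M$ the prior $N(m\mathbf 1,t^2\Sigma)$, and set the others to zero. The posterior is normal with covariance $t^2(1+t^2)^{-1}\Sigma$.

By Anderson's (1955) inequality, a symmetric convex set has the largest normal probability when it is centered at the mean. So, averaged over the prior, every estimator has sup-norm error at least $a/2$ with probability at least

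$$P\big(t(1+t^2)^{-1/2}\|\xi\|_\infty\ge a/2\big).$$

For fixed $t$, the prior probability that all coefficients on $M$ exceed $a$ tends to 1 as $m\to\infty$. The displayed probability is therefore at most $R_\infty(a)$. Letting $t\to\infty$ and maximizing over $M$ gives $\Omega(a)\le\Omega(a/2)\le R_\infty(a)$. ∎

**Proof of Theorem 5.** Put $\gamma=\log p$. From (10), $X'X=I_p-\gamma(1+p\gamma)^{-1}\mathbf 1\mathbf 1'$, and

$$(X_M'X_M)^{-1}=I_{|M|}+\gamma_M\mathbf 1\mathbf 1',\qquad\gamma_M=\frac{\gamma}{1+(p-|M|)\gamma}\le\gamma.$$

The least squares errors on $M$ thus have the law of $\zeta_j+\sqrt{\gamma_M}\,\zeta_0$, with independent standard normal $\zeta_j$. Hence

$$\Omega(a)\le2p\,e^{-a^2/8}+2e^{-a^2/(8\gamma)}.$$

Thresholding the full least squares estimate at $a/2$ shows that $R(a)\le\Omega(a/2)$.

Under the assumption of part 1, both $\Omega(a_p/6)$ and $R(a_p/6)$ tend to zero. By Theorem 1, so does $\Psi(a_p/6)$. Corollary 2.1 then proves part 1.

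For part 2, let $F$ be the full model. Compare $\mu_0=0\in\Theta_\emptyset(a_p)$ with $\mu_1=a_pX\mathbf 1\in\Theta_F(a_p)$. Then

$$\nu:=\|\mu_1\|^2\le a_p^2/\log p=o(\sqrt p).$$

Put $D=\|P(F)Y\|^2$ and $t=\mathrm{pen}(F)-\mathrm{pen}(\emptyset)$. The criterion errs under $\mu_0$ if $D>t$, and under $\mu_1$ if $D<t$. The two error probabilities therefore sum to at least one minus the total variation distance between the two laws of $D$.

These laws are those of $\|W\|^2$ for $W\sim N(0,I_p)$ and for $W\sim N(\theta,I_p)$, where $\theta$ is uniform on $\{\pm\sqrt{\nu/p}\}^p$. The chi-square divergence of this mixture from $N(0,I_p)$ is

$$\cosh(\nu/p)^p-1\le e^{\nu^2/(2p)}-1\to0.$$

So the total variation distance tends to zero, and the larger of the two errors is at least $1/2-o(1)$. ∎
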